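# Counterfeit Gaussians: Tight Limits on Black-Box Discovery of Privacy Violations under Log-Concave Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how much of a privacy violation a black-box tool can demonstrate when the mechanism adds log-concave noise in $d$ dimensions and may be run polynomially many times.**

For every polynomial budget, we construct log-concave noise that no test can tell from a standard Gaussian, although in one direction it protects exactly as poorly as Laplace noise of scale $O(1/\sqrt d)$. A privacy loss $\epsilon$ that occurs with probability $1/2$ can therefore be hidden so well that no sound tool demonstrates more than $O(\epsilon\sqrt{\ln d/d})$.

We also show that one linear program attains this order. With DP-Sniper's probability floor $c$, the optimal order is $\epsilon\sqrt{\ln(1/c)/d}$. In the worst case, replacing linear classifiers by arbitrary ones thus gains only a constant factor, while lowering the floor gains an unbounded one.

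***Index Terms*—differential privacy; differential distinguishability; auditing; log-concave distributions; classifiers**

## I. Introduction

To refute that a mechanism $M$ is $\epsilon$-differentially private ($\epsilon$-DP), one exhibits a *witness*: neighboring inputs $a,a'$ and a possibly randomized set of outputs $\mathcal S$, called an *attack*, whose *power*

$$\ln\Pr[M(a)\in\mathcal S]-\ln\Pr[M(a')\in\mathcal S]$$

exceeds $\epsilon$. DP-Sniper, by Bichsel, Steffen, Bogunovic and Vechev [1], finds attacks by training a classifier on outputs of $M$. Since tiny probabilities are hard to estimate, it fixes a *floor* $c$ and maximizes the *$c$-power*

$$\mathcal E^{\ge c}(a,a',\mathcal S)=\ln\max(c,\Pr[M(a)\in\mathcal S])-\ln\max(c,\Pr[M(a')\in\mathcal S]).$$

**Two Design Choices.** A user of this method must choose a classifier family and a floor. The optimality theorem of [1] assumes a perfect classifier, so it does not guide the first choice. The experiments in [1] fix $c=0.01$ and find that a neural network rarely improves on logistic regression. This raises a question: *for mechanisms that add ordinary noise, can any black-box method guarantee more than a linear classifier does?*

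**Key Challenge.** We take "ordinary" to mean log-concave, which includes Laplace, Gaussian and $K$-norm noise. The familiar ways of hiding a violation use rare outputs [2] or fine structure such as floating-point artifacts [3]. Log-concavity excludes such gaps and spikes, and we only consider violations of constant probability. A limit that holds for all classifiers therefore needs a different hiding place.

**This Work.** We answer the question for polynomially many samples, up to constants that depend only on the degree of the polynomial. Tab. I summarizes the answer for mechanisms with privacy loss of order $\epsilon$.

*TABLE I. Best worst-case guarantee on the class $\mathcal M_{d,\epsilon}$ of §II.*

| Method | Demonstrated power |
|---|---|
| Perfect classifier | $\Theta(\epsilon)$ |
| Any classifier learned from samples, floor $c$ | $\Theta\big(\epsilon\sqrt{\ln(1/c)/d}\big)$ |
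| Any sound black-box tool | $\Theta\big(\epsilon\sqrt{\ln d/d}\big)$ |

**Key Insight.** A random polynomial in $d$ Gaussian variables can have curvature at most $1$ in the bulk and still fluctuate by order $\sqrt d$. We add such a function to the output of a Laplace mechanism and publish its arguments. The small curvature keeps the noise log-concave. The large fluctuations look like fresh noise to anyone who has not learned the polynomial.

**Main Contributions.**

- A log-concave counterfeit of the Gaussian distribution, and the resulting limits for all black-box tools (§III-A, §IV).
- A polynomial-time linear attack that meets these limits, including their dependence on the floor (§III-B, §V).

## II. Problem Statement

### A. Log-Concave Mechanisms

A mechanism is *log-concave* if $M(a)=f(a)+Z$, where $f$ is deterministic and $Z$ has a log-concave density on $\mathbb R^d$. Both $f$ and the density are unknown. The *advantage* $\Delta$ of a pair $(a,a')$ is the total variation distance between $M(a)$ and $M(a')$.

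For $0<\epsilon\le1$, consider real inputs with neighborhood $|a-a'|\le1$. Let $\mathcal M_{d,\epsilon}$ be the class of $\epsilon$-DP log-concave mechanisms for which the pair $(1,0)$ has $\Delta\ge\epsilon/3$.

The privacy loss of these mechanisms is not confined to rare events. An attack attaining $\Delta$ has probability at least $\Delta/(e^\epsilon-1)>0.19$ on both inputs, and power at least $\ln(1+\Delta)\ge\epsilon/4$.

**Example 1.** Throughout, $L$ has density $e^{-|t|}/2$. The Laplace mechanism $a\mapsto\epsilon a+L$ has $\Delta=1-e^{-\epsilon/2}\ge\epsilon/3$, so it lies in $\mathcal M_{1,\epsilon}$. The attack $[\epsilon,\infty)$ has probabilities $1/2$ and $e^{-\epsilon}/2$, and hence power $\epsilon$.

### B. Searches and Auditors

We consider randomized procedures that call $M$ on adaptively chosen inputs, with no limit on computation. A *search* returns a witness. An *auditor* returns a number $\xi$. An auditor is *sound* if, for every $\epsilon'$ and every $\epsilon'$-DP log-concave mechanism, $\xi\le\epsilon'$ with probability at least $0.95$. Auditors may thus rely on log-concavity, and they need not produce a witness.

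**Technicalities.** The letter $C$ denotes universal constants that may change between occurrences. We write $|\cdot|$ for the Euclidean norm and $\varphi,\Phi$ for the standard normal density and distribution function. We use three standard facts (see [4]).

- **(F1)** Linear images of log-concave vectors are log-concave. For a real log-concave $T$, the function $R(t)=-\ln\Pr[T\ge t]$ is convex.
- **(F2)** Such a $T$ satisfies $\Pr[T\ge\mathbb ET]\ge1/e$, and its density is at most $1/\sqrt{\operatorname{Var}T}$.
- **(F3)** A log-concave density $\rho$ is bounded and decays exponentially.

If $x_0$ is interior to the support of $\rho$, then $\theta\mapsto\ln\int e^{\theta\cdot(x-x_0)}\rho(x)\,dx$ is convex, lower semicontinuous and coercive. Its domain is open by (F3). It therefore has a minimizer, characterized by the property that the density proportional to $e^{\theta\cdot x}\rho(x)$ has mean $x_0$. We call this density the *tilt* with mean $x_0$.

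## III. Overview

### A. Counterfeit Gaussians

For $\sigma>0$ and $q\colon\mathbb R^{d-1}\to\mathbb R$, define

$$Z_q=\big(X,\;q(X)+L/\sigma\big),\qquad X\sim N(0,I_{d-1})\text{ independent of }L.$$

Write $\lambda_\ell=\ell\sqrt{\ln(2\ell)}$.

**Theorem 1 (Counterfeit).** Let $d\ge C$ and let $1\le\ell\le d^{1/10}$ be an integer. There are a number $\sigma\ge\sqrt d/(C\lambda_\ell)$ and a random function $q$ with the following properties.

1. For every realization of $q$, the vector $Z_q$ is log-concave.
2. Draw $q$ once and then $d^\ell$ independent copies of $Z_q$. Their joint law is within total variation distance $0.02$ of that of $d^\ell$ independent copies of $N(0,I_d)$.

Let $e_d$ be the last coordinate vector, put $\mu=\epsilon/\sigma$, and compare

$$M_q(a)=\mu a\,e_d+Z_q\qquad\text{with}\qquad M_{\rm G}(a)=\mu a\,e_d+N(0,I_d).$$

The bijection $(x,t)\mapsto(x,\sigma(t-q(x)))$ turns $M_q(a)$ into $(X,\epsilon a+L)$. Thus $M_q$ has exactly the privacy of Ex. 1. It lies in $\mathcal M_{d,\epsilon}$ and admits an attack of power $\epsilon$ and probability $1/2$. Yet it looks like the far more private $M_{\rm G}$.

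**Theorem 2 (Limits of Black-Box Tools).** Let $d\ge C$, let $1\le\ell\le d^{1/11}$ be an integer, and let $1/d\le\epsilon\le1$ and $2\le N\le d^\ell$.

(a) For every $c\in[d^{-\ell},0.01]$ and every search making $N$ calls, there is an $M_q\in\mathcal M_{d,\epsilon}$ on which, with probability at least $0.9$, the returned witness satisfies

$$\mathcal E^{\ge c}\le C\lambda_\ell\,\epsilon\sqrt{\ln(1/c)/d}.$$

(b) For every sound auditor making $N$ calls, there is an $M_q\in\mathcal M_{d,\epsilon}$ on which, with probability at least $0.9$,

$$\xi\le C\lambda_\ell\,\epsilon\sqrt{\ln N/d}.$$

For fixed $0<\eta\le1/6$ and large $d$, take $\ell=\lfloor d^{\eta/2}\rfloor$. Part (b) then shows that guaranteeing $\xi\ge\epsilon d^{\eta-1/2}$ takes more than $\exp(d^{\eta/2})$ calls.

### B. Searching a Linear Attack

Alg. 1 keeps DP-Sniper's two stages of learning a score and calibrating a threshold. Its training step is a linear program. It aims the threshold at $2c$, so that sampling error does not push the attack below the floor.

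> **Algorithm 1** Linear attack for $(a,a')$, with floor $c$ and sample size $N$.
>
> 1. Draw $b_1,\dots,b_N\sim M(a)$ and $b'_1,\dots,b'_N\sim M(a')$.
> 2. Set $\hat m=\frac1N\sum_i b'_i$ and $\hat v=\frac1N\sum_i b_i-\hat m$.
> 3. Let $\hat\theta$ maximize $\theta\cdot\hat v$ subject to $\frac1N\sum_i\big(\theta\cdot(b'_i-\hat m)-1\big)_+\le c$. If the program is unbounded, set $\hat\theta=0$.
> 4. Draw $N$ fresh outputs $b$ of $M(a')$. Let $\hat t$ be the $\lceil2cN\rceil$-th largest value of $\hat\theta\cdot b$.
> 5. Return $\mathcal S=\{b:\hat\theta\cdot b\ge\hat t\}$.

**Theorem 3 (Linear Attack).** Let $M$ be any log-concave mechanism, and let the neighbors $(a,a')$ have advantage $\Delta>0$.

(a) If $c\le0.01$ and $N\ge Cd^2/(c\Delta)^2$, then with probability at least $0.98$, Alg. 1 returns an attack with

$$\mathcal E^{\ge c}(a,a',\mathcal S)\ge\frac{\Delta}{42}\min\Big(1,\sqrt{\ln(1/c)/d}\Big).$$

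(b) There is an auditor that makes $5N$ calls on $(a,a')$, runs in polynomial time, and is sound on all mechanisms. If $N\ge C(d/\Delta)^4$, then with probability at least $0.9$ it returns

$$\xi\ge\frac{\Delta}{168}\min\Big(1,\sqrt{\ln N/d}\Big).$$

### C. Matching Bounds

Since $\Delta\ge\epsilon/3$ on $\mathcal M_{d,\epsilon}$, Thms. 2 and 3 together give our main result.

**Corollary 1.** Fix $\epsilon\in(0,1]$ and an integer $\ell\ge5$. Allow $d^\ell$ calls and let $d\to\infty$. The largest value that can be guaranteed with probability $0.9$ throughout $\mathcal M_{d,\epsilon}$ is

- $\Theta\big(\epsilon\sqrt{\ln(1/c)/d}\big)$ for the $c$-power found by a search, uniformly for $1/d\le c\le0.01$;
- $\Theta\big(\epsilon\sqrt{\ln d/d}\big)$ for the output of a sound auditor.

The implied constants depend only on $\ell$, and linear attacks attain both orders.

## IV. Formal Guarantees: Counterfeits

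### A. Constructing the Noise

Put $n=d-1$ and $p=8\ell$. Let $A$ be an order-$p$ tensor on $\mathbb R^n$ with independent standard normal entries, and set $H(y)=\langle A,y^{\otimes p}\rangle$. Then $H$ is a centered Gaussian process with covariance $(y\cdot y')^p$.

Fix a smooth function $\chi$ that equals $1$ on $[1/2,2]$ and is supported in $(1/4,3)$. Define

$$F(y)=\chi(|y|)\,H(y/|y|).$$

We need two lemmas, proved in App. A and App. B. The first bounds the curvature of $F$.

**Lemma 1 (Smoothness).** For $B=Cp\sqrt{n\ln p}$, with probability at least $0.99$, we have $|\nabla F|\le B$ and $\|\nabla^2F\|_{\rm op}\le B$ everywhere.

The second shows that a slightly distorted Gaussian, plus Laplace noise, is almost exactly Gaussian.

**Lemma 2 (Deconvolution).** Let $s\ge2$ and $\sigma\ge Cs$. There is a $C^1$ function $g$ such that $0<g'\le2$, the derivative $g'$ is $(Cs^3/\sigma^2)$-Lipschitz, and the following holds. For $W\sim N(0,1)$ independent of $L$, the variable $g(W)+L/\sigma$ is within total variation distance $e^{-s^2/2}$ of $N(0,1)$.

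*Proof of Thm. 1.* Set $N=d^\ell$, $\sigma=n/(3B)$ and $s=\sqrt{2\ln(1000N)}$. Then $\sigma\ge\sqrt d/(C\lambda_\ell)$. Since $\ell\le d^{1/10}$,

$$Bs^3/\sigma^2=O\big(\ell^{9/2}\ln^3d/\sqrt d\big)=o(1).$$

For large $d$, Lem. 2 therefore applies and $g'$ is $(1/B)$-Lipschitz. Define

$$q(x)=g\big(F(x/\sqrt n)\big),$$

with $A$ conditioned on the event of Lem. 1.

*Log-concavity.* The gradient of $q$ has Lipschitz constant at most $(2B+B^2/B)/n=1/\sigma$. Hence both functions $|x|^2/2\pm\sigma(t-q(x))$ are convex. Their maximum is $|x|^2/2+\sigma|t-q(x)|$, which is the negative log-density of $Z_q$ up to a constant.

*Indistinguishability.* Let $X_1,\dots,X_N$ be the first components of the samples, and put $U_i=X_i/|X_i|$. We modify the experiment in four steps and bound the cost of each in total variation.

1. Remove the conditioning on $A$. This costs at most $0.01$.

2. Replace each $F(X_i/\sqrt n)$ by $H(U_i)$. They agree unless $|X_i|/\sqrt n\notin[1/2,2]$. By the Chernoff bound for $\chi^2_n$, this costs at most $2Ne^{-n/4}$.

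3. Replace the values $H(U_i)$ by fresh independent standard normals $W_i$. Given the $X_i$, the original values have law $N(0,K)$ with $K_{ij}=(U_i\cdot U_j)^p$.

   The distance from $N(0,K)$ to $N(0,I)$ is at most $2\|K-I\|_F$. This is trivial if $\|K-I\|_F>1/2$. Otherwise, summing over the eigenvalues $\kappa$ of $K-I$, the relative entropy is $\frac12\sum(\kappa-\ln(1+\kappa))\le\frac12\|K-I\|_F^2$, and Pinsker's inequality applies.

   As $p\le\sqrt n$,
   $$\mathbb E(U_1\cdot U_2)^{2p}=\prod_{i=0}^{p-1}\frac{2i+1}{n+2i}\le(p/n)^p\le n^{-4\ell}.$$
   The cost of this step is thus at most $2\,\mathbb E\|K-I\|_F\le2Nn^{-2\ell}$.

4. Replace each $g(W_i)+L_i/\sigma$ by a standard normal. By Lem. 2, this costs at most $0.001$.

The samples are now independent standard Gaussians. For large $d$, the total cost is below $0.02$. □

### B. Consequences for Searches and Auditors

The $i$-th call to $M_q$ or $M_{\rm G}$ returns $\mu a_ie_d$ plus the $i$-th noise vector. The transcript of any procedure is therefore the same function of its coins and the noise vectors in both cases. Consequently, Thm. 1 applies to transcripts.

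*Proof of Thm. 2(a).* Apply Thm. 1 with $6\ell$ in place of $\ell$, so that $\mu\le C\lambda_\ell\epsilon/\sqrt d$. Put $k=\ln(1/c)$ and define $z$ by $\Phi(-z)=c$. Then $0\le z\le\sqrt{2k}$.

By the Neyman–Pearson lemma in the form of [1, Lems. 2 and 4], every witness for $M_{\rm G}$ has $c$-power at most

$$\ln\frac{\Phi(\mu-z)}{\Phi(-z)}\le\mu\frac{\varphi(z)}{\Phi(-z)}\le\mu(z+1)\le2\mu\sqrt k. \tag{1}$$

The first inequality uses the concavity of $\ln\Phi$.

After the search returns $(a,a',\mathcal S)$, estimate its two probabilities from $d^{5\ell}$ fresh calls each. The total number of calls is at most $d^{6\ell}$. Put $\delta=10d^{-5\ell/2}$. By Chebyshev's inequality, on any mechanism, both estimates are within $\delta$ of the true probabilities with probability at least $0.995$.

Now consider the event that the estimates are within $\delta$ of $\Pr[M_{\rm G}(a)\in\mathcal S]$ and $\Pr[M_{\rm G}(a')\in\mathcal S]$. This event depends only on the transcript. It has probability at least $0.995$ on $M_{\rm G}$, and hence at least $0.975$ on a random $M_q$.

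So with probability at least $0.97$, the probabilities of $\mathcal S$ under $M_q$ are within $2\delta$ of those under $M_{\rm G}$. Since $x\mapsto\ln\max(c,x)$ is $(1/c)$-Lipschitz, the $c$-power on $M_q$ exceeds the bound (1) by at most

$$4\delta/c\le40d^{-3/2}\le40\epsilon/\sqrt d.$$

By averaging, some fixed $q$ satisfies the claim. □

*Proof of Thm. 2(b).* The Gaussian mechanism is not $\epsilon'$-DP for any finite $\epsilon'$, so we first modify its tails. Put $s=\sqrt{2\ln(100N)}$. Let $\tilde\varphi=\varphi$ on $[-s,s]$, and let $\tilde\varphi(w)=\varphi(s)e^{-s(|w|-s)}$ elsewhere.

The function $\ln\tilde\varphi$ is concave and $s$-Lipschitz. Moreover, $\tilde\varphi\ge\varphi$ and $\int(\tilde\varphi-\varphi)\le2\varphi(s)/s\le1/(100N)$. After normalization, $\tilde\varphi$ is therefore within total variation distance $1/(100N)$ of $\varphi$.

Use this density for the last noise coordinate of $M_{\rm G}$. The resulting mechanism is log-concave and $\mu s$-DP, so the auditor returns $\xi\le\mu s$ on it with probability at least $0.95$. The same event has probability at least $0.94$ on $M_{\rm G}$, and at least $0.92$ on a random $M_q$. Fix $q$ by averaging, and note that $\mu s\le C\lambda_\ell\epsilon\sqrt{\ln N/d}$. □

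## V. Formal Guarantees: Linear Attacks

Thm. 3 rests on the following lemma. It says that a large advantage forces some linear score to have a short upper tail.

**Lemma 3 (Short Tail).** Let $Z$ be log-concave in $\mathbb R^d$, and let $\Delta>0$ be the total variation distance between $Z$ and $Z+v$. For every $k>1$, there is a $\theta$ with $\theta\cdot v=1$ and

$$\Pr[\theta\cdot(Z-\mathbb EZ)\ge r]\le e^{-k},\qquad\text{where }r=\frac{k+\sqrt{2(d+1)k}}{\Delta}.$$

### A. Existence of a Short Tail

We use one deep external result. It is due to Liu, Sun and Xiong [5], who extend OpenAI's theorem for symmetric bodies [6].

**Theorem 4 (Centered Logarithmic Brunn–Minkowski Inequality [5]).** Let $K,K'$ be convex bodies in a Euclidean space, both with centroid at the origin, and let $h_K,h_{K'}$ be their support functions. For $0\le t\le1$,

$$\operatorname{vol}\{y:y\cdot u\le h_K(u)^{1-t}h_{K'}(u)^t\text{ for all }u\}\ge\operatorname{vol}(K)^{1-t}\operatorname{vol}(K')^t.$$

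Put $m=d+1$. Take finitely many vectors $\nu_j=(\alpha_j,-1)\in\mathbb R^m$ such that $\max_j\alpha_j\cdot x>0$ for all $x\ne0$. For a vector $h$ with positive entries, define

$$P(h)=\{y:\nu_j\cdot y\le h_j\text{ for all }j\},\qquad\Gamma(h,\theta)=\ln\int_{P(h)}e^{\theta\cdot y}\,dy,\qquad G(h)=\min_\theta\Gamma(h,\theta).$$

The integral is finite at $\theta_0=(0,-1)$, and the minimum is attained at the tilt with mean $0$. App. C derives the next lemma from Thm. 4.

**Lemma 4 (Geometric Concavity).** With coordinatewise powers, $G(h^{1-t}(h')^t)\ge(1-t)G(h)+tG(h')$ for $0\le t\le1$.

*Proof of Lem. 3.* First suppose that $Z$ has density $e^{-V}$, where $V(x)=\max_j(\alpha_j\cdot x-\tau_j)$ is a maximum of finitely many distinct affine functions. Let $\pi_j$ be the probability that the $j$-th function attains the maximum at $Z$.

*Step 1: Lifting.* Let $Y$ have density $e^{-s}$ on the epigraph $\{(x,s):s\ge V(x)\}$. Its first component is distributed as $Z$. After translation by $-\mathbb EY$, the epigraph becomes $P(h)$ for a positive $h$, and $G(h)=\Gamma(h,\theta_0)$.

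Increasing $h_j$ increases $\tau_j$ by the same amount. Integrating out $s$ and using dominated convergence, we find that $\Gamma(\cdot,\theta_0)$ is differentiable at $h$ with gradient $(\pi_j)_j$. We also have

$$\sum_j\pi_jh_j=m,\qquad\sum_j\pi_j\alpha_j=\mathbb E\nabla V(Z)=0. \tag{2}$$

For the first identity, differentiate $\Gamma(th,\theta_0)=m\ln t+\Gamma(h,t\theta_0)$ at $t=1$ and use that the mean is $0$.

Let $h'$ be positive and put $h^{(t)}=h^{1-t}(h')^t$. Lem. 4 gives

$$t\big(G(h')-G(h)\big)\le G(h^{(t)})-G(h)\le\Gamma(h^{(t)},\theta_0)-\Gamma(h,\theta_0).$$

Dividing by $t$ and letting $t\downarrow0$ yields

$$G(h')-G(h)\le\sum_j\pi_jh_j\ln(h'_j/h_j). \tag{3}$$

*Step 2: Moving the mean.* Let $\eta$ be the parameter of the tilt of $Z$ with mean $\mathbb EZ+rv$, and set

$$I=r\,\eta\cdot v-\ln\mathbb Ee^{\eta\cdot(Z-\mathbb EZ)}.$$

We will show that $I\ge k$. With $\theta_1=(\eta,-1)$, the density proportional to $e^{\theta_1\cdot y}$ on $P(h)$ has mean $z=(rv,\gamma)$ for some $\gamma$. This point is interior, so $t_j:=\nu_j\cdot z/h_j<1$.

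Put $h'_j=h_j(1-t_j)$. Then $P(h')=P(h)-z$, and on this set the parameter $\theta_1$ gives mean $0$. Hence

$$G(h')=\Gamma(h,\theta_1)-\theta_1\cdot z=G(h)-I+\gamma.$$

By (2), $\gamma=-\sum_j\pi_jh_jt_j$. Substituting into (3) gives

$$I\ge\sum_j\pi_jh_j\big(-t_j-\ln(1-t_j)\big). \tag{4}$$

*Step 3: Using the advantage.* The function $\omega(t)=t-\ln(1+t)$ is convex and increasing for $t\ge0$. Also, $-t-\ln(1-t)\ge\omega(|t|)$ for all $t<1$.

Any mean-zero variable $S$ satisfies $\mathbb E|S|\le\mathbb E|S-\gamma|+|\gamma|\le2\,\mathbb E|S-\gamma|$. Therefore

$$\sum_j\pi_jh_j|t_j|=\mathbb E|r\,\partial_vV(Z)-\gamma|\ge\frac r2\int|\partial_ve^{-V}|\ge r\Delta.$$

By Jensen's inequality, (2) and (4), we obtain $I\ge m\,\omega(r\Delta/m)$. With $w=k/m$, we have $r\Delta/m=w+\sqrt{2w}$. Since $e^{\sqrt{2w}}\ge1+\sqrt{2w}+w$, it follows that $I\ge mw=k$.

As $\ln\mathbb Ee^{\eta\cdot(Z-\mathbb EZ)}\ge0$, we conclude that $\eta\cdot v>0$. Markov's inequality now gives

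$$\Pr[\eta\cdot(Z-\mathbb EZ)\ge r\,\eta\cdot v]\le e^{-I}\le e^{-k}. \tag{5}$$

*Step 4: General densities.* Take $V$ lower semicontinuous. It is an increasing limit of finite maxima of affine functions, and by (F3) the first of these can be chosen coercive. By dominated convergence, the normalized densities converge in $L^1$, and their means and advantages converge too.

Scale the corresponding vectors $\eta$ to unit length and pass to a convergent subsequence. Hyperplanes have probability $0$, so the limit satisfies $\eta\cdot v\ge0$ and the bound $e^{-k}$ in (5). Since $k>1$, (F2) excludes $\eta\cdot v=0$. Take $\theta=\eta/(\eta\cdot v)$. □

### B. Finding the Attack

*Proof of Thm. 3(a).* Alg. 1 commutes with invertible affine maps of the output. We may therefore assume that $M(a')=Z$ has mean $0$ and identity covariance, and that $M(a)=Z+v$.

Put $k=\ln(1/c)\ge4.6$. Let $\theta^\star$ and $r$ come from Lem. 3 with $k+1$ in place of $k$. Then

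$$1\le r\le3.5\max(k,\sqrt{dk})/\Delta\le\sqrt d/(c\Delta). \tag{6}$$

*The population constraint.* Define $\psi(\theta)=\mathbb E(\theta\cdot Z-1)_+$. The density bound in (F2) gives $\mathbb E|\theta\cdot Z|\ge|\theta|/4$. Hence $\psi(\theta)\ge|\theta|/8-1$, and so $\psi(\theta)\ge1$ whenever $|\theta|\ge16$.

For $T=\theta^\star\cdot Z$, the function $R$ of (F1) satisfies $R(0)\le1$ and $R(r)\ge k+1$. By convexity, $R(ur)\ge k+1+(u-1)k$ for $u\ge1$. Thus

$$\psi(\theta^\star/r)=\int_1^\infty e^{-R(ur)}\,du\le\frac c{ek}\le\frac c8.$$

In particular, $|\theta^\star/r|<16$.

*Sampling error.* Put

$$D=16|\hat m|+16|\hat v-v|+\sup_{|\theta|\le16}\Big|\frac1N\sum_i(\theta\cdot b'_i-1)_+-\psi(\theta)\Big|.$$

By symmetrization and contraction [7], the last term has expectation at most $64\sqrt{d/N}$. Hence $\mathbb ED\le103\sqrt{d/N}$. By (6) and Markov's inequality, $D\le\min(c/2,1/(4r))$ with probability at least $0.99$. Assume that this holds.

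For $|\theta|\le16$, the constraint function in Line 3 is within $D$ of $\psi$. The feasible set is convex, contains $0$, and contains no point of norm $16$. It therefore lies in the ball of radius $16$. It also contains $\theta^\star/r$. Consequently,

$$\hat\theta\cdot v\ge\frac1r-2D\ge\frac1{2r},\qquad\Pr[\hat\theta\cdot Z\ge3]\le\frac{\psi(\hat\theta)}2<c.$$

*The power.* Now let $T=\hat\theta\cdot Z/(\hat\theta\cdot v)$, with $R$ as in (F1). We have shown that $\Pr[T\ge6r]<c$. The attack compares this normalized score to a threshold $t$. The score is distributed as $T$ on input $a'$, and as $T+1$ on input $a$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, $\Pr[T\ge t]\in[c,3c]$ with probability at least $0.99$. Then $0<t<6r$, and both probabilities of the attack are at least $c$. Since $R$ is convex and nondecreasing,

$$\mathcal E^{\ge c}=R(t)-R(t-1)\ge\frac{R(t)-R(0)}{\max(t,1)}\ge\frac{k-\ln3-1}{6r}\ge\frac k{12r}.$$

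Together with (6), this proves the claim. □

*Proof of Thm. 3(b).* Run Alg. 1 with $c=N^{-1/4}$, and then certify the result as in [1, Alg. 2]. Specifically, estimate each probability from $N$ fresh calls. Lower the estimate for $a$, and raise the one for $a'$, by $\sqrt{\ln(40)/(2N)}$. Return the logarithm of their ratio, or $0$ if the numerator is not positive. Hoeffding's inequality gives soundness on all mechanisms.

If $N\ge C(d/\Delta)^4$, part (a) applies. With probability at least $0.99$, both adjusted estimates are within $O(N^{-1/2})$ of the truth. They then change the log-ratio by $O(1/(c\sqrt N))=O(N^{-1/4})$. For large $C$, this is at most half of the guarantee in (a). Finally, $\ln(1/c)=\frac14\ln N$. □

## VI. Related Work

### A. Goal: Black-Box Auditing

Without assumptions, pure differential privacy cannot be tested from samples [2], [8]. Positive results assume a finite output space [9] or smooth densities [8], [10], or they use nearest-neighbor classifiers [11]. They do not give guarantees for general log-concave noise with sample size polynomial in $d$. Thm. 2 shows that a $\sqrt d$ loss, up to the stated logarithm, persists even when the noise is additive and log-concave and the violation has probability $1/2$.

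Capacity-bounded privacy [12] restricts the adversary to a fixed function class, such as linear functions. We restrict only the number of samples. We know of no earlier matching bounds for auditing log-concave mechanisms.

### B. Technique: High-Dimensional Convexity

Random convex sets are established hard instances for learning [13] and for estimating volume from samples [14]. Our construction follows this tradition, and also matches an exact Gaussian while retaining an exact Laplace privacy curve. The process $H$ is the spherical $p$-spin model [15]. The tail modification in §IV-B is Huber's [16].

Perimeter bounds of order $d$ for isotropic convex bodies and log-concave densities [17], [18] lead to a guarantee of order $\Delta/d$ for linear attacks. Our stronger guarantee depends on the recent preprints [5], [6], through Thm. 4. Centering by exponential tilts is also used in [5]. Thms. 1 and 2 do not depend on these works. The constraint in Alg. 1 is a standard convex relaxation of a false-positive constraint [19].

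## VII. Conclusion

Log-concave noise can look Gaussian to every test with a given polynomial budget while leaking order $\sqrt d$ times more. A linear attack recovers as much of this leakage as any black-box method can guarantee. Its guarantee grows with $\sqrt{\ln(1/c)}$, so a polynomially small floor is needed to reach the optimal order.

These are worst-case asymptotic results. We have not optimized the constants or run experiments, and richer classifiers can still help on individual mechanisms. For superpolynomial budgets $d^\ell$, our bounds differ by the factor $\lambda_\ell$, and the exact trade-off remains open.

## References

[1] B. Bichsel, S. Steffen, I. Bogunovic, and M. Vechev, "DP-Sniper: Black-Box Discovery of Differential Privacy Violations using Classifiers," in *IEEE S&P*, 2021.

[2] A. Gilbert and A. McMillan, "Property Testing for Differential Privacy," arXiv:1806.06427.

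[3] I. Mironov, "On Significance of the Least Significant Bits for Differential Privacy," in *CCS*, 2012.

[4] L. Lovász and S. Vempala, "The Geometry of Logconcave Functions and Sampling Algorithms," *Random Structures & Algorithms*, vol. 30, 2007.

[5] Y. Liu, Q. Sun, and G. Xiong, "The Centered Logarithmic Brunn–Minkowski Inequality," arXiv:2610.10152, 2026.

[6] OpenAI, "The Logarithmic Brunn–Minkowski Conjecture," preprint, github.com/openai/math, 2026.

[7] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[8] D. Gorla, L. Jalouzot, F. Granese, C. Palamidessi, and P. Piantanida, "On the (Im)Possibility of Estimating Various Notions of Differential Privacy," arXiv:2208.14414.

[9] X. Liu and S. Oh, "Minimax Rates of Estimating Approximate Differential Privacy," arXiv:1905.10335.

[10] Ö. Askin, T. Kutta, and H. Dette, "Statistical Quantification of Differential Privacy: A Local Approach," in *IEEE S&P*, 2022.

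[11] Y. Lu, M. Magdon-Ismail, Y. Wei, and V. Zikas, "Eureka: A General Framework for Black-Box Differential Privacy Estimators," in *IEEE S&P*, 2024.

[12] K. Chaudhuri, J. Imola, and A. Machanavajjhala, "Capacity Bounded Differential Privacy," in *NeurIPS*, 2019.

[13] A. Klivans, R. O'Donnell, and R. Servedio, "Learning Geometric Concepts via Gaussian Surface Area," in *FOCS*, 2008.

[14] R. Eldan, "A Polynomial Number of Random Points Does Not Determine the Volume of a Convex Body," *Discrete & Computational Geometry*, vol. 46, 2011.

[15] A. Crisanti and H.-J. Sommers, "The Spherical $p$-Spin Interaction Spin Glass Model: The Statics," *Zeitschrift für Physik B*, vol. 87, 1992.

[16] P. Huber, "Robust Estimation of a Location Parameter," *Annals of Mathematical Statistics*, vol. 35, 1964.

[17] S. Brazitikos, A. Giannopoulos, A. Hmadi, and N. Tziotziou, "On the Maximal Perimeter of Isotropic Log-Concave Probability Measures," arXiv:2602.03831, 2026.

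[18] A. Eskenazis, A. Giannopoulos, and N. Tziotziou, "Functional Perimeter and the Dimensional Brunn–Minkowski Inequality for Log-Concave Measures," arXiv:2605.02747, 2026.

[19] P. Rigollet and X. Tong, "Neyman–Pearson Classification, Convexity and Stochastic Constraints," *JMLR*, vol. 12, 2011.

[20] S. Banach, "Über homogene Polynome in $(L^2)$," *Studia Mathematica*, vol. 7, 1938.

## Appendix

### A. Smoothness

*Proof of Lem. 1.* Let $S=\max_{|y|=1}|H(y)|$. By Banach's theorem [20], a symmetric multilinear form on a Euclidean space attains its norm on the diagonal. Hence the $j$-th derivative of $H$ has norm at most $p^jS$ on the unit ball.

Take a $\frac1{2p}$-net of the unit sphere with at most $(5p)^n$ points. Since $H$ is $pS$-Lipschitz on the ball, $S$ is at most twice the maximum of $|H|$ on the net. Each value on the net is standard normal. By a union bound, $S\le4\sqrt{n\ln(5p)}$ with probability at least $0.995$.

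On $|y|\ge1/4$, the first three derivatives of $y\mapsto y/|y|$ and $y\mapsto\chi(|y|)$ have universally bounded multilinear norms. The chain rule gives

$$|\nabla F|\le CpS,\qquad\|\nabla^3F\|\le Cp^3S. \tag{7}$$

This proves the gradient bound.

For the Hessian, fix $y$ with $|y|\ge1/4$ and a unit vector $w$. Put $e(t)=(y+tw)/|y+tw|$. At $t=0$, the first derivative of $e^{\otimes p}$ has Euclidean norm $O(p)$. Its second derivative consists of $p$ terms containing $e''$, and of $\binom p2$ terms containing $e'$ twice, each with coefficient $2$. The latter terms are mutually orthogonal because $e'\perp e$. The second derivative thus also has norm $O(p)$. It follows that $w^\top\nabla^2F(y)w$ is a centered Gaussian with standard deviation $O(p)$.

Take a $p^{-2}$-net of the ball of radius $3$ for $y$, and a $\frac14$-net of the unit sphere for $w$. There are at most $(Cp^2)^n$ pairs. The operator norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on the second net. By a union bound, with probability at least $0.995$,

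$$\|\nabla^2F(y)\|_{\rm op}\le Cp\sqrt{n\ln p}$$

at all points of the first net. By (7), passing to any other point of the ball adds at most $CpS$. Outside the ball, $F$ vanishes. □

### B. Deconvolution

*Proof of Lem. 2.* Put $\beta=\sigma^{-2}$, so that $\beta s^2$ is at most a small universal constant. Consider the signed density

$$\zeta(w)=\varphi(w)-\beta\varphi''(w)=\varphi(w)(1+\beta-\beta w^2).$$

Its Fourier transform is $(1+\beta t^2)e^{-t^2/2}$, and the characteristic function of $L/\sigma$ is $1/(1+\beta t^2)$. Convolving $\zeta$ with the law of $L/\sigma$ therefore gives exactly $\varphi$.

For $|w|\le s$, define $u(w)$ by

$$\Phi(u(w))=\Phi(w)+\beta w\varphi(w).$$

If $0\le w\le s$, then $\varphi\ge\varphi(w)/2$ on $[w,(1+2\beta)w]$. Hence $u(w)$ exists and lies in this interval. The function $u$ is odd. Differentiating gives $\varphi(u)u'=\zeta$, and so

$$u'=(1+\beta-\beta w^2)\,e^{(u^2-w^2)/2}=1+O(\beta s^2),$$

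$$\frac{u''}{u'}=uu'-w-\frac{2\beta w}{1+\beta-\beta w^2}=O(\beta s^3).$$

Extend $u$ to $\mathbb R$ by its tangent lines at $\pm s$, and set $g=u^{-1}$. Then $0<g'\le2$, and $g'$ is $C\beta s^3$-Lipschitz.

The density of $g(W)$ is $\varphi(u)u'$, which equals $\zeta$ on $[-s,s]$. Its mass outside this interval is $2\Phi(-u(s))\le2\Phi(-s)$. Also,

$$\int_{|w|>s}|\zeta|\le2\Phi(-s)+2\beta s\varphi(s).$$

The $L^1$ distance between this density and $\zeta$ is thus at most $(4/s+2\beta s)\varphi(s)\le2e^{-s^2/2}$. Convolution with the law of $L/\sigma$ does not increase this distance. □

### C. Geometric Concavity

*Proof of Lem. 4.* For an integer $J\ge2$, define

$$K_J(h)=\Big\{(y_1,\dots,y_J)\in P(h)^J:\ \sum_iy_i=0\Big\}.$$

On $P(h)$, the last coordinate of $y=(x,s)$ satisfies $s\ge c_0|x|-C_0$ for some $c_0,C_0>0$. Since the last coordinates sum to $0$, the set $K_J(h)$ is bounded. It is therefore a convex body in the subspace $\sum_iy_i=0$. Its centroid is invariant under permutations of the $y_i$, so the centroid is the origin.

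Each functional $\nu_j\cdot y_i$ is at most $h_j$ on $K_J(h)$, and at most $h'_j$ on $K_J(h')$. The set in Thm. 4 is thus contained in $K_J(h^{1-t}(h')^t)$, which gives

$$\operatorname{vol}K_J\big(h^{1-t}(h')^t\big)\ge\big(\operatorname{vol}K_J(h)\big)^{1-t}\big(\operatorname{vol}K_J(h')\big)^t. \tag{8}$$

Let $\rho$ be the tilt on $P(h)$ with mean $0$. Up to a factor independent of $h$, the volume of $K_J(h)$ equals

$$\mathbf 1_{P(h)}^{*J}(0)=e^{JG(h)}\rho^{*J}(0),$$

where $*J$ denotes $J$-fold convolution. The density $\rho$ is bounded and centered, with finite nonsingular covariance. By the local central limit theorem, $J^{m/2}\rho^{*J}(0)$ converges to a positive number. Take logarithms in (8), divide by $J$, and let $J\to\infty$. □
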